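# Approximation Fixpoint Theory with Robust Approximation Spaces: A Classification over Finite Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation Fixpoint Theory (AFT) was recently generalized from intervals to more refined approximations, such as flowers. An operator now has one well-founded semantics for each approximation space, which raises the question of how to choose. We answer this question for finite vocabularies, ultimate approximators, and spaces of sets that contain the intervals and depend only on the vocabulary. Call a choice of spaces *robust* if its conclusions are invariant under isomorphisms of the exact space and unaffected by rules about unrelated atoms.

For logic programs, with literals as conclusions, the robust semantics form one strictly increasing chain $\mathit{WF}_1,\mathit{WF}_2,\dots,\mathit{WF}_\infty$ from intervals to flowers. The upper bounds used by $\mathit{WF}_k$ constrain at most $k$ atoms at a time. For auto-epistemic logic, where unrelated additions must be consistent in every belief state, flowers are the only robust choice.

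We also determine the cost of precision. For fixed $k$, reaching $\mathit{WF}_k$ on programs with $n$ atoms takes chains of upper bounds of length asymptotic to $n^k/k!$. Even without robustness, spaces with chains of length $o(n^{k+1})$ do no better than $\mathit{WF}_k$, with high probability, once a program is padded with enough unrelated atoms and randomly renamed.

## 1 Introduction

Approximation Fixpoint Theory (AFT), due to Denecker, Marek, and Truszczyński (2000), derives the semantics of a non-monotonic formalism from an operator on an ordered set, the *exact space*. Its well-founded fixpoint is built by starting from an approximation that allows every element and narrowing it step by step. The construction applies to logic programs, to auto-epistemic logic (AEL) (Denecker, Marek, and Truszczyński 2003) and to weighted abstract dialectical frameworks (wADFs) (Brewka et al. 2018; Bogaerts 2019). In the standard theory the approximations are intervals, and every operator has a most precise, or *ultimate*, approximator (Denecker, Marek, and Truszczyński 2004). The operator thus determines a canonical well-founded fixpoint.

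**Choosing an Approximation Space.** Vanbesien, Bogaerts, and Denecker (2025), VBD below, replaced intervals by an axiomatic notion of approximation space. Their main new instance consists of *flowers*, convex sets with a least element and possibly many maximal ones. The gain in precision costs canonicity, since one exact space now carries many approximation spaces. VBD ask how to select one, observe that more precise spaces may have longer chains, and leave formal results on the reach of refinement to future work. Two examples show what is at stake.

**Motivating Example from AEL.** The first is a variant of the example of Bogaerts, Vennekens, and Denecker (2016) that led VBD to flowers.

**Example 1.** An agent with the empty theory over $\{p\}$ does not know $p$. Now add the unrelated formula $q\Leftrightarrow\neg Kq$.

After the addition, one candidate belief state knows $q$ and another knows $\neg q$. Any interval containing both also contains the inconsistent state, which knows $p$. Interval-AFT therefore loses the conclusion $\neg Kp$. Flowers keep it, but their chains have doubly exponential length. Is there a cheaper repair?

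**Motivating Example from Logic Programming.** Refinement also helps for ordinary programs.

**Example 2.** Consider the program
$$s\leftarrow\neg s.\qquad b\leftarrow s.\qquad c\leftarrow\neg s.\qquad p\leftarrow b,c.$$

Intervals yield no conclusion. The upper bound "$p$ is false, and $b$ and $c$ are not both true" is preserved by the operator and yields $\neg p$. One could obtain it by allowing all binary exclusions, or cardinality bounds, or some irregular collection of constraints chosen afresh for every vocabulary. Which choices give a reasonable semantics, and which give the most precision for their size?

**Our Contributions.** We study choices of one approximation space per finite vocabulary. Approximations are sets of exact elements and include the intervals. We assume no uniformity or computability across vocabularies. A choice is *robust* if its ultimate well-founded semantics respects isomorphisms and ignores unrelated rules.

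Section 3 makes these requirements precise and introduces flowers of width $k$. Section 4 contains the two classification theorems. For logic programs, every robust choice derives exactly the literals that flowers of some width $k\le\infty$ derive (Theorem 1). For AEL, every robust choice consists of all flowers (Theorem 3), so Example 1 has no cheaper robust repair.

Section 5 shows that flowers of width $k$ have asymptotically optimal chain length (Theorem 4). It also shows that giving up robustness does not help on padded and renamed inputs. This last result holds for every finite bounded-complete set of values, and hence for finite-valued wADFs (Theorem 5).

Several ingredients are borrowed. The two requirements follow Dix (1995) and Caminada, Carnielli, and Dunne (2012). Reachability reasoning about $k$ atoms at a time is familiar from planning (Haslum and Geffner 2000). Negative clauses of bounded width also give one of the infinite chains in Post's (1941) lattice. That classification presupposes closure properties of the constraints, whereas our requirements mention only the conclusions drawn. Theorem 5 plants a small instance at random in a large one, as Chan et al. (2016) do to compare linear programs with the Sherali–Adams hierarchy.

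Within AFT, Bogaerts, Vennekens, and Denecker (2016) gain precision through inductions on sets, and Rasheed and Garg (2026) by branching on intervals. These works construct particular refinements. Feldman et al. (2020) prove query lower bounds for inferring inductive invariants, a different resource from ours. We know of no earlier classification of approximation spaces by their semantics.

## 2 Preliminaries

Throughout, the exact space $C$ is a finite bounded-complete cpo, i.e., a finite poset in which every non-empty subset has a greatest lower bound. We write $\bot$ for its least element, $x\wedge y$ for $\operatorname{glb}\{x,y\}$, and ${\downarrow}S$ and ${\uparrow}S$ for lower and upper closures. A *down-set* is a set $D={\downarrow}D$. A *flower* is a convex set with a least element.

**Definition 1 (Space).** A *space* on $C$ is a family $\mathcal U$ of non-empty down-sets that is closed under intersection and contains $C$ and every ${\downarrow}x$. Its members are the *approximation upper bounds* (AUBs). Its *approximants* are the flowers ${\uparrow}l\cap D$ with $l\in D\in\mathcal U$. Its *height* $h(\mathcal U)$ is the largest number of strict inclusions in a chain of AUBs.

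We write $\mathrm{cl}(S)$ for the smallest AUB containing $S$. The smallest approximant containing a non-empty set $S$ is its *hull*, ${\uparrow}\operatorname{glb}S\cap\mathrm{cl}(S)$. The ultimate approximator of an operator $O:C\to C$ maps $X$ to the hull of $O(X)=\{O(x)\mid x\in X\}$. A set $X$ is *invariant* if $O(X)\subseteq X$.

The next definition specializes the inductions of Denecker and Vennekens (2007) and VBD to this approximator.

**Definition 2 (Well-founded induction).** Let $Y\subseteq X$ be approximants.

- $Y$ is an *application refinement* of $X$ if $O(X)\subseteq Y$.
- $Y$ is a *grounding refinement* of $X$ if $Y$ is invariant and $\operatorname{glb}Y=\operatorname{glb}X$. Equivalently, $Y$ is a non-empty invariant set $X\cap D$ with $D\in\mathcal U$.

A *well-founded induction* is a finite sequence of successive refinements starting at $C$. It is *terminal* if its last member has no refinement other than itself.

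These definitions cover the set-based frameworks of VBD that refine intervals. Complete proofs of all statements follow the references.

**Proposition 1.** *Consider an approximation framework of VBD that approximates $C$. Assume that:*

- *its approximants are non-empty subsets of $C$, with membership as the approximation relation and $\supseteq$ as the precision order;*
- *decomposition is monotone (their Requirement 3), and $(l,u)=(l,\top)\cap(\bot,u)$;*
- *all intervals and all sets ${\uparrow}x$ are approximants.*

*Then the sets $(\bot,u)$ form a space with the same approximants, and Definition 2 gives the well-founded inductions of the ultimate approximator.*

VBD show that terminal inductions end in the well-founded fixpoint (their Theorem 4). Our spaces need not satisfy all their axioms, so we prove the form of confluence that we use.

**Proposition 2.** *All terminal well-founded inductions of $O$ in $\mathcal U$ end in the same approximant $\mathit{WF}_{\mathcal U}(O)$. If $\mathcal U\subseteq\mathcal U'$, then $\mathit{WF}_{\mathcal U'}(O)$ is contained in every member of every well-founded induction in $\mathcal U$.*

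A *vocabulary* is a finite non-empty subset of a fixed infinite set of atoms. Every program or theory comes with a vocabulary $\Sigma$, which may contain atoms it does not mention. We use three kinds of exact space.

For a **wADF**, $C=V^\Sigma$ is ordered pointwise, where the values form a finite bounded-complete cpo $V$ with $|V|\ge2$. For operators over disjoint vocabularies, $(O\oplus O')(x,y)=(O(x),O'(y))$.

For a **normal logic program** $P$, we take $V=\{0,1\}$ and identify $C$ with $2^\Sigma$. The operator $T_P$ maps $x$ to the set of heads of rules whose bodies hold in $x$. The *conclusions* of an approximant are the literals true in all its elements.

For an **AEL theory** $T$, let $I_\Sigma$ be the set of propositional interpretations, or *worlds*. The exact space consists of the *belief states* $B\subseteq I_\Sigma$, with $B\le B'$ iff $B\supseteq B'$. The state $O_T(B)$ consists of the worlds that satisfy $T$ when $K$ is evaluated in $B$. Every operator on belief states has this form, since each state is described by a conjunction of modal literals. We identify objective formulas with sets of worlds. The *conclusions* of an approximant are the formulas $K\varphi$ and $\neg K\varphi$, with $\varphi$ objective, that hold in all its elements.

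## 3 Approximations of Bounded Width

Intervals and flowers are both determined by the exact space, before any operator is given. We consider every choice of this kind.

**Definition 3 (Scheme).** A *scheme*, for logic programs or for AEL, assigns to each vocabulary $\Sigma$ a space $\mathcal U_\Sigma$ on the corresponding exact space. The conclusions it draws from a program or theory over $\Sigma$ are those of the well-founded fixpoint in $\mathcal U_\Sigma$.

A scheme may treat different atoms and vocabularies in unrelated ways. We ask only that this should not show in its conclusions.

**Requirement 1 (Isomorphy).** If an isomorphism of exact spaces carries the operator of one program or theory to that of another, then it carries the conclusions of the first to those of the second.

For programs, the isomorphisms are the renamings of atoms. For AEL, they are the bijections between worlds. Besides renamings, these include invertible substitutions such as replacing $p$ by $p\Leftrightarrow q$. Interval-AFT satisfies Requirement 1 in both cases.

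**Requirement 2 (Non-interference).** Adding a program or theory over a disjoint vocabulary does not change the conclusions over the original vocabulary. For AEL, this is required only of added theories $T'$ with $O_{T'}(B)\ne\emptyset$ for all $B$.

The proviso is needed because an inconsistent addition makes everything known. It is a semantic form of permaconsistency (Vennekens, Gilis, and Denecker 2006). We call a scheme *robust* if it satisfies both requirements.

Example 2 suggests candidates. For $x\in V^\Sigma$ and $J\subseteq\Sigma$, let $x|_J$ agree with $x$ on $J$ and be $\bot$ elsewhere. The *support* of $x$ is the set of atoms at which it is not $\bot$.

**Definition 4 ($k$-flower).** Let $1\le k\le\infty$. A down-set $D\subseteq V^\Sigma$ has *width at most $k$* if $x\in D$ whenever $x|_J\in D$ for all $J$ with $|J|\le k$. We write $\mathcal F_k$ for the family of non-empty down-sets of width at most $k$. Its approximants are the *$k$-flowers*, its closure operator is $\mathrm{cl}_k$, and its well-founded fixpoint is $\mathit{WF}_k$.

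Thus $x\in\mathrm{cl}_k(S)$ iff $x|_J\in{\downarrow}S$ whenever $|J|\le k$. For programs, an AUB of width at most $k$ is given by *nogoods*: sets of at most $k$ atoms that may not all be true. There, $1$-flowers are intervals. In general, $\infty$-flowers are arbitrary flowers.

**Proposition 3.** *$\mathcal F_k$ is a space, and the $k$-flowers form an approximation framework in the sense of VBD. On $n$ atoms, both $h(\mathcal F_k)$ and $\log_2|\mathcal F_k|$ are at most $\sum_{j=1}^k\binom nj(|V|-1)^j$.*

**Proposition 4.** *The projection of $\mathit{WF}_k(O\oplus O')$ onto the atoms of $O$ is $\mathit{WF}_k(O)$. For every $k$, the $k$-flowers form a robust scheme for logic programs. Flowers form a robust scheme for AEL.*

Each increase in width can turn complete ignorance into a two-valued model.

**Proposition 5.** *For every finite $k\ge2$ there is a normal program with $k+2$ atoms for which $\mathit{WF}_k$ is a singleton and $\mathit{WF}_{k-1}$ has no conclusions.*

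The finite levels are also cheap to compute. By convexity, a rule body holds somewhere in a flower only if it holds at the smallest candidate.

**Proposition 6.** *For fixed finite $k$, the fixpoint $\mathit{WF}_k(T_P)$ of a normal program is computable in polynomial time with an NP oracle. No oracle is needed if the number of rules per head is bounded by a constant.*

## 4 Classification of Robust Approximation Spaces

Our main result is that, for logic programs, Section 3 has listed every robust semantics.

**Theorem 1.** *A scheme for logic programs is robust if and only if there is a $k\in\{1,2,\dots,\infty\}$ such that, from every program $P$, it draws exactly the conclusions of $\mathit{WF}_k(T_P)$. This $k$ is unique.*

In particular, if a robust scheme beats width $k$ by one literal on one program, then it draws all conclusions of width $k+1$ on all programs.

We derive Theorem 1 from a statement about arbitrary schemes. A *context* for $P$ consists of a renaming of $P$ and, optionally, an added program over a disjoint vocabulary. A scheme concludes a literal *in a context* if it concludes the renamed literal from the combined program.

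**Theorem 2.** *For every scheme for logic programs there is a $k\in\{1,2,\dots,\infty\}$ such that, for all programs $P$ and literals $\lambda$ over the vocabulary of $P$:*

1. *if the scheme concludes $\lambda$ from $P$ in every context, then $\lambda$ is a conclusion of $\mathit{WF}_k(T_P)$;*
2. *if $\lambda$ is a conclusion of $\mathit{WF}_k(T_P)$, then the scheme concludes $\lambda$ from $P$ in some context.*

The difficulty is that conclusions reveal little about the AUBs behind them. The proof surrounds a program with many undetermined atoms. If a conclusion beyond width $k$ survives, then each placement of the program is served by an AUB that behaves like a large nogood. These AUBs may depend on all the other atoms and may be unrelated to one another. A random restriction removes the dependence, and Ramsey's theorem makes them uniform. Fixing further atoms then produces all nogoods of size at most $k+1$ at once.

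The classification also shows what refinement gives up. A scheme *tolerates auxiliary atoms* if no conclusion is lost when the only rule $b\leftarrow\beta$ for an atom $b$ is replaced by $b\leftarrow b'$ and $b'\leftarrow\beta$, with $b'$ fresh.

**Corollary 1.** *A robust scheme for logic programs that tolerates auxiliary atoms draws exactly the conclusions of ultimate interval-AFT.*

For AEL, the same two requirements determine the space itself.

**Theorem 3.** *A scheme for AEL is robust if and only if, for every vocabulary, every flower is an approximant. Hence a robust scheme has height $2^{2^n}-1$ on $n$ atoms.*

Informally, handling Example 1 with any number of unrelated atoms forces an AUB that excludes $Kp$. A change of variables turns it into an AUB that excludes $K\varphi$, for any non-tautological $\varphi$. Every non-empty down-set of belief states is an intersection of such exclusions.

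## 5 Precision and Height of Approximation Spaces

VBD point to the length of chains of AUBs as the cost of a space, since it bounds the number of iterations needed to compute an AUB. Theorem 1 leaves open whether some other scheme reaches $\mathit{WF}_k$ with much shorter chains. None does.

**Theorem 4.** *Let $1\le k\le\infty$. If a scheme for logic programs draws all conclusions of $\mathit{WF}_k$, then on every vocabulary of $n\ge2$ atoms its height is at least $\sum_{j=1}^k\binom{n-2}{j}$.*

This is the upper bound of Proposition 3 with $n-2$ in place of $n$. For fixed finite $k$, the optimal height is therefore $(1+o(1))\,n^k/k!$. Together with Theorem 1, it gives a gap. A robust scheme either has height at least $2^{n-2}-1$ for all $n\ge2$, or draws the same conclusions as a scheme of polynomial height.

Finally, we drop robustness and allow any set of values $V$ as in Section 2. For $v\ne\bot$, a *$v$-liar* is an atom whose new value is $v$ if its current value is $\bot$, and $\bot$ otherwise. For programs this is the rule $a\leftarrow\neg a$. Let $O^{[q]}$ be $O$ together with $q$ fresh $v$-liars for each $v\neq\bot$. We write $\pi x$ and $\pi O$ for the results of renaming by a bijection $\pi$.

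**Theorem 5.** *Let $O$ be an operator on $V^\Sigma$ with $|\Sigma|=m$, let $k,q\ge1$ be integers, and let $z\in\mathit{WF}_k(O)$. Let $\mathcal U$ be any space on $V^N$, where $|N|=m+q(|V|-1)$, and put $d=\min\{h(\mathcal U),\log_2|\mathcal U|\}$. For a uniformly random bijection $\pi$ from the atoms of $O^{[q]}$ to $N$,*
$$\Pr\big[\pi(z,\bot)\notin\mathit{WF}_{\mathcal U}(\pi O^{[q]})\big]\le d\left(\frac{|V|\,m^3}{q}\right)^{k+1}.$$

Fix $V$, $k$ and $O$, and take spaces of height $o(n^{k+1})$ on $n$ atoms. By a union bound over $z$, as $q$ grows, almost all renamings leave these spaces unable to exclude anything over $\Sigma$ that $k$-flowers allow. By Propositions 3 and 4, $k$-flowers attain this precision under every renaming, with height $O(n^k)$.

The same limit holds if AUBs can be encoded in $o(n^{k+1})$ bits. It holds even for spaces designed with knowledge of $O$, provided they do not depend on $\pi$.

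## Conclusion

Over finite vocabularies, two requirements settle the choice among set-based spaces that refine intervals. For logic programs, the ultimate well-founded conclusions depend on a single parameter $k$, and $k$-flowers realize each level at essentially the least possible height. For AEL, the flowers of VBD are forced.

Our results concern spaces fixed before the operator is known, so they do not limit the operator-specific refinement that VBD also propose. We have not classified the robust schemes for many-valued wADFs, for infinite vocabularies, or for AEL when isomorphy is weakened to renaming of atoms.

## Supplementary Material

### A Proofs for Section 2

We use two immediate facts throughout.

- **(F1)** If $X$ is a flower, $x\in X$ and $\operatorname{glb}X\le w$, then $x\wedge w\in X$.
- **(F2)** If $X$ is an approximant, $S\subseteq X$ and $\operatorname{glb}X\le x\in\mathrm{cl}(S)$, then $x\in X$.

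**Proof of Proposition 1.** We need the following parts of VBD's Definitions 8, 9 and 15 and Requirement 3.

- The upper bounds form a complete lattice under $\preceq$, with greatest element $\top$.
- The approximant $(l,u)$ exists when $l\preceq u$, and it shrinks as $l$ increases or $u$ decreases. Also $(l,u)^U\preceq u$ and $X=(X^L,X^U)$.
- If $Y\subseteq X$, then $X^L\preceq Y^L\preceq Y^U\preceq X^U$.
- If $l\preceq u$ for all upper bounds $u\in S$, then $l\preceq\operatorname{glb}S$.
- The set $(l,\top)$ is upward closed, and $D_u:=(\bot,u)$ is a down-set.

Put $u_x=\{x\}^U$. If $x\in D_u$, then $u_x\preceq D_u^U\preceq u$. Conversely, $u_x\preceq u$ gives $D_u\supseteq(\{x\}^L,u_x)=\{x\}$. So $x\in D_u$ iff $u_x\preceq u$. Hence $D_\top=C$ and $D_{\operatorname{glb}S}=\bigcap_{u\in S}D_u$.

Write the interval ${\downarrow}x$ as $(l,\top)\cap D_{v_x}$. The upward closed set $(l,\top)$ contains the least element of $C$, so it equals $C$ and ${\downarrow}x=D_{v_x}$. The sets $D_u$ therefore form a space.

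Let $X$ be an approximant of the framework. For $x\in X$ we have $X^L\preceq u_x\preceq v_x$. So $X^L\preceq v:=\operatorname{glb}_{x\in X}v_x$, and $(X^L,v)=(X^L,\top)\cap{\downarrow}\operatorname{glb}X$ is non-empty. It follows that $\operatorname{glb}X\in(X^L,\top)$ and $X={\uparrow}\operatorname{glb}X\cap D_{X^U}$.

Next suppose $x\in X\cap D_u$, and put $u'=\operatorname{glb}\{u,X^U\}$. Then $X^L\preceq u_x\preceq u'$ and $(X^L,u')=X\cap D_u$. Taking $X={\uparrow}x$ shows that every approximant of the space belongs to the framework.

The same computation shows that the sets $(X^L,u')$ with $X^L\preceq u'\preceq X^U$ are exactly the non-empty sets $X\cap D_u$. For the ultimate approximator, VBD's grounding refinements are the invariant sets of this form. Their application refinements are the approximants between the hull of $O(X)$ and $X$. Both agree with Definition 2. ∎

**Lemma 1.** *Let $X$ occur in a well-founded induction of $O$, in any space. Then $X$ is invariant and meets every invariant flower $Y$ with $\operatorname{glb}Y\in{\downarrow}X$. If $Y$ is an invariant flower with $\operatorname{glb}Y\le\operatorname{glb}X$, then $\operatorname{glb}X\in Y$.*

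*Proof.* Both kinds of refinement are invariant, and $C$ meets every flower. Suppose $X$ has the meeting property, $X'$ refines $X$, and $\operatorname{glb}Y\le w\in X'$. Choose $x\in X\cap Y$. For an application refinement, $O(x)\in X'\cap Y$. For a grounding refinement $X'=X\cap D$, (F1) gives $x\wedge w\in X\cap Y$, and $x\wedge w\in D$ because $w\in D$. The last claim follows from convexity of $Y$. ∎

**Proof of Proposition 2.** Let $W$ end a terminal induction in $\mathcal U'$. Then $W$ is the hull of $O(W)$ in $\mathcal U'$. Let $X,X'$ be consecutive members of an induction in $\mathcal U$, and assume $W\subseteq X$.

If $X'$ is an application refinement, then it is a $\mathcal U'$-approximant containing $O(W)$, so it contains $W$.

If $X'=X\cap D$ is a grounding refinement, then $\operatorname{glb}X'=\operatorname{glb}X\le\operatorname{glb}W$. By Lemma 1 applied to $W$, the invariant set $W\cap X'=W\cap D$ is non-empty. It is a grounding refinement of $W$, so it equals $W$.

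This proves the second claim by induction. Taking $\mathcal U'=\mathcal U$ gives the first. ∎

**Lemma 2.** *Let $b\in C$. If every invariant approximant $X$ with $\operatorname{glb}X\le b$ satisfies $\operatorname{glb}O(X)\le b$, then $\operatorname{glb}\mathit{WF}_{\mathcal U}(O)\le b$.*

*Proof.* The inequality $\operatorname{glb}X\le b$ holds for $X=C$. Grounding refinements keep the least element, and application refinements contain $O(X)$. ∎

The next lemma adapts a result on lattice morphisms by Bogaerts and Van den Broeck (2015).

**Lemma 3.** *Let $f:C'\to C$ be a monotone surjection with $f\circ O'=O\circ f$. Suppose that images of $\mathcal U'$-approximants are $\mathcal U$-approximants, and preimages of $\mathcal U$-approximants are $\mathcal U'$-approximants. Then $f(\mathit{WF}_{\mathcal U'}(O'))=\mathit{WF}_{\mathcal U}(O)$.*

*Proof.* Images and preimages preserve invariance and application refinements. Since $f$ sends the least element of a set to the least element of its image, images preserve grounding refinements. So do preimages: if $Y$ is a grounding refinement of $X$, then the least element of $f^{-1}(X)$ is mapped to $\operatorname{glb}X\in Y$. Thus images and preimages of well-founded inductions are well-founded inductions, and Proposition 2 gives both inclusions. ∎

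### B Proofs for Section 3

**Proof of Proposition 3.** Intersections preserve width at most $k$, and $C$ and ${\downarrow}x$ have width at most $1$. A member of $\mathcal F_k$ is determined by its elements with support of size $1,\dots,k$. Counting these gives both bounds.

Let $X={\uparrow}l\cap D$ be a $k$-flower. We show that ${\downarrow}X\in\mathcal F_k$. Suppose $x|_J\in{\downarrow}X$ whenever $|J|\le k$. Taking singletons for $J$ shows that $x$ and $l$ have an upper bound at each atom, so $x\vee l$ exists. Any element of $X$ above $x|_J$ is also above $(x\vee l)|_J$. Hence $x\vee l\in D$, and $x\in{\downarrow}X$.

So the decomposition and recomposition maps for flowers restrict to $k$-flowers and $\mathcal F_k$, with down-sets represented by their maximal elements. Intersections of AUBs and non-empty intersections of approximants also restrict, and the lower bounds are unchanged. These are the operations occurring in VBD's axioms, which are therefore inherited from flowers. ∎

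**Proof of Proposition 4.** Isomorphy is immediate, and we obtain non-interference from Lemma 3.

For the projection $V^{\Sigma\cup\Gamma}\to V^\Sigma$, the preimage of a $k$-flower $X$ is the $k$-flower $X\times V^\Gamma$. The image of ${\uparrow}(l,l')\cap D$ is ${\uparrow}l\cap\{x\mid(x,l')\in D\}$, which is again a $k$-flower.

For AEL, let $f$ restrict every world of a belief state from $\Sigma\cup\Gamma$ to $\Sigma$. The proviso in Requirement 2 gives $f\circ O_{T\cup T'}=O_T\circ f$. The preimage of a flower with least element $l$ is convex and has least element $l\times I_\Gamma$.

For images, let $X$ be a flower with least element $B_0$. Suppose $f(B_0)\le c\le f(B_1)$ with $B_1\in X$. Then $B_0\cap(c\times I_\Gamma)$ lies between $B_0$ and $B_1$ and is mapped to $c$. So $f(X)$ is a flower. ∎

For $A=\{a_1,\dots,a_k\}$ with $k\ge2$, and a possibly empty set $\Gamma$ of further atoms, let $P_{A,\Gamma}$ consist of the rules
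$$\begin{aligned}
&a_i\leftarrow\neg g,\,a_j\quad(j<i\le k), &\qquad& a_i\leftarrow\neg g,\,\neg a_i\quad(i<k),\\
&p\leftarrow a_1,\dots,a_k, && g\leftarrow\neg p,\qquad c\leftarrow\neg c\quad(c\in\Gamma).
\end{aligned}$$

**Lemma 4.** *Let $T$ be the operator of $P_{A,\Gamma}$.*

1. *$\mathit{WF}_k(T)$ has the conclusion $\neg p$. If $\Gamma=\emptyset$, it equals $\{\{g\}\}$.*
2. *In any space with $A\in\mathrm{cl}\{(A\setminus\{a\})\cup\Gamma\mid a\in A\}$, the well-founded fixpoint of $T$ has no conclusions.*

*Proof.* (1) No value $T(x)$ includes $A$. Indeed, it omits the first of $a_1,\dots,a_{k-1}$ that is in $x$, and it omits $a_k$ if there is none. Hence $D=\{x\mid p\notin x,\ A\not\subseteq x\}$ is invariant, and it is a grounding refinement of $C$ in $\mathcal F_k$. If $\Gamma=\emptyset$, two application refinements give $D\cap{\uparrow}\{g\}$ and then $\{\{g\}\}$.

(2) Let $X$ be an invariant approximant with least element $\emptyset$. It contains $T(\emptyset)=(A\setminus\{a_k\})\cup\{g\}\cup\Gamma$. For $i<k$ it therefore contains $\{a_i\}$ and $T(\{a_i\})=(A\setminus\{a_i\})\cup\{g\}\cup\Gamma$. By (F2), $A\in X$.

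Since $T(A)\supseteq\{p,g\}\cup\Gamma$, the latter set is in $X$, and its image is $\emptyset$. By Lemma 2, the well-founded fixpoint is such an $X$. It contains $\emptyset$, $A$ and $\{p,g\}\cup\Gamma$, so no literal holds throughout it. ∎

**Proof of Proposition 5.** Apply Lemma 4 with $\Gamma=\emptyset$. The hypothesis of part 2 holds in $\mathcal F_{k-1}$. ∎

**Proof of Proposition 6.** Store $X={\uparrow}l\cap D$ as $l$ together with the members of $D$ of size at most $k$. Membership in $X$ is then decidable in polynomial time.

Let $|J|\le k$. To decide whether $J\subseteq T_P(y)$ for some $y\in X$, try all choices of one rule per atom of $J$. By convexity, it suffices to test the union of $l$ with the chosen positive bodies. So $\mathrm{cl}_k(T_P(X))$ is computable in polynomial time.

Whether $a\notin T_P(y)$ for some $y\in X$ is an NP question. If $a$ has boundedly many rules, try all choices of one literal to falsify in each body. It suffices to test the union of $l$ with the atoms of the chosen negative literals. We thus obtain $\operatorname{glb}T_P(X)$, and hence the hull of $T_P(X)$.

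For invariant $X$, put $Y_0=\{l\}$ and $Y_{i+1}={\uparrow}l\cap\mathrm{cl}_k(T_P(Y_i))$. This sequence increases, stays inside every grounding refinement of $X$, and has an invariant limit. That limit is the smallest grounding refinement of $X$.

Alternate this step with the hull step until neither changes the flower. The result is a terminal induction. Each $k$-flower $X$ is determined by $\operatorname{glb}X$ and ${\downarrow}X\in\mathcal F_k$, so all chains involved have length $O(n^k)$. ∎

### C Proofs for Section 4

The next two lemmas hold for every $V$ and are also used for Theorem 5. Let $O$ be an operator on $V^\Sigma$ with $|\Sigma|=m$, and let $k$ be finite. Put $W=\mathit{WF}_k(O)$ and $l=\operatorname{glb}W$.

**Lemma 5.** *For every $z\in W$ there are $z_0,\dots,z_r\in W$, with $r\le2(m|V|)^k$, such that:*

- *$z_0=l$ and $z_r=z$;*
- *$z_t\in\mathrm{cl}_k\{O(z_i)\mid i<t\}$ for $1\le t\le r$;*
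- *$\operatorname{glb}\{O(z_t)\mid t\le r\}=l$.*

*Proof.* Start with $z_0=l$, and let $D$ denote the closure under $\mathrm{cl}_k$ of the images of the elements chosen so far. As long as some $y\in W\cap D$ has $O(y)\notin D$, append $y$. Each step adds to $D$ an element with support of size at most $k$. There are at most $(m|V|)^k$ such elements.

When the process stops, $W\cap D$ is invariant. It contains $l$, because $l\le O(l)$. It is therefore a grounding refinement of $W$, which gives $W\subseteq D$. From now on any element of $W$ may be appended.

Since $W$ is the hull of $O(W)$, we have $\operatorname{glb}O(W)=l$. Append elements that strictly lower the greatest lower bound of the images until it reaches $l$. This takes at most $m(|V|-1)$ steps. Finally append $z$. ∎

Let $\Lambda$ be the operator of a set $\Gamma$ of liars, and put $\mathbf 1=\Lambda(\bot)$. Then $\Lambda(\mathbf 1)=\bot$.

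**Lemma 6.** *Let $z_0,\dots,z_r=z$ be as in Lemma 5, and let $\mathcal U$ be a space on $V^{\Sigma\cup\Gamma}$. Suppose that in $\mathcal U$,*
$$(z_t,\bot)\in\mathrm{cl}\{(O(z_i),\mathbf 1)\mid i<t\}\qquad\text{for }1\le t\le r.\tag{1}$$
*Then $(z,\bot)\in\mathit{WF}_{\mathcal U}(O\oplus\Lambda)$.*

*Proof.* Let $X$ be an approximant that is invariant under $O\oplus\Lambda$ and has $\operatorname{glb}X\le(l,\bot)$. The set $Y=\{x\mid(x,\bot)\in X\}$ is a flower with $\operatorname{glb}Y\le l$. It is invariant under $O$: if $(x,\bot)\in X$, then $(O(x),\mathbf 1)\in X$, and convexity gives $(O(x),\bot)\in X$. Lemma 1 applied to $W$ yields $l\in Y$, i.e., $(z_0,\bot)\in X$.

If $(z_i,\bot)\in X$ for all $i<t$, then $(O(z_i),\mathbf 1)\in X$ for all $i<t$. By (1) and (F2), $(z_t,\bot)\in X$. Hence $X$ contains every $(z_t,\bot)$.

The image of $X$ contains every $(O(z_t),\mathbf 1)$. It also contains the image of $(O(z_0),\mathbf 1)$, whose second component is $\bot$. Its greatest lower bound is therefore at most $(l,\bot)$. By Lemma 2, we may take $X=\mathit{WF}_{\mathcal U}(O\oplus\Lambda)$. ∎

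We now return to logic programs.

**Lemma 7.** *Let $k$ be finite. Suppose that a scheme concludes $\lambda$ from $P$ in every context, and that $\lambda$ is not a conclusion of $\mathit{WF}_k(T_P)$. Then every program $Q$ has a context in which the scheme draws all conclusions of $\mathit{WF}_{k+1}(T_Q)$.*

*Proof.* Identify the vocabulary $\Sigma$ of $P$ with $\{1,\dots,m\}$, and let $Q$ have $m'$ atoms. By the finite Ramsey theorem, choose $e$ such that every colouring of the $m$-subsets of an $e$-set with $2^{2^m}$ colours is constant on the $m$-subsets of some set of size $m'+2m(m'+1)$. Choose a vocabulary $N$ of size $n>e+2^me^{m+1}$. We work in $\mathcal U_N$.

*Step 1: an AUB for every placement.* Take $z\in\mathit{WF}_k(T_P)$ falsifying $\lambda$, and a sequence for $z$ as in Lemma 5. For an injection $\tau:\Sigma\to N$, rename $P$ by $\tau$ and make all other atoms of $N$ liars. The scheme concludes $\lambda$ in this context, so (1) fails for some $t$.

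Let $D_\tau\in\mathcal U_N$ be the corresponding closure, and put $z_\tau=z_t$. Every subset of $z_t$ of size at most $k$ lies in some $T_P(z_i)$ with $i<t$. Hence
$$\tau(z_\tau)\notin D_\tau,\qquad \tau(J)\cup(N\setminus\tau(\Sigma))\in D_\tau\quad\text{for all }J\subseteq z_\tau\text{ with }|J|\le k.\tag{2}$$

*Step 2: removing the dependence on other atoms.* We find disjoint sets $R,E\subseteq N$ with $|E|=e$ such that, for all injections $\tau:\Sigma\to E$ and all $x\subseteq\Sigma$,
$$R\cup\tau(x)\in D_\tau\iff R\cup\tau(x)\cup(E\setminus\tau(\Sigma))\in D_\tau.\tag{3}$$

Choose an enumeration of $N$ and a number $j\in\{0,\dots,n-e\}$, uniformly and independently. Let $R$ consist of the first $j$ atoms and $E$ of the next $e$. Fix $x\subseteq\Sigma$ and an injection $\iota:\Sigma\to\{1,\dots,e\}$, and let $\tau(a)$ be the atom at position $j+\iota(a)$.

For each value of $j$, the pair consisting of $\tau$ and the induced enumeration of $N\setminus\tau(\Sigma)$ is uniformly distributed. This pair is therefore independent of $j$. Condition on it, and let $R_i$ consist of the first $i$ atoms of the induced enumeration.

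Then (3) compares $R_j\cup\tau(x)$ with $R_{j+e-m}\cup\tau(x)$. Since $D_\tau$ is a down-set, the truth of $R_i\cup\tau(x)\in D_\tau$ changes at most once as $i$ grows. So (3) fails for at most $e$ values of $j$. Summing over $x$ and $\iota$, the probability of any failure is at most $2^me^m\cdot e/(n-e+1)<1$. Fix $R$ and $E$ for which no failure occurs.

For $\tau:\Sigma\to E$, define the down-set $F_\tau=\{x\subseteq\Sigma\mid R\cup\tau(x)\in D_\tau\}$. If $y\subseteq E$ and $x=\tau^{-1}(y)$, then $R\cup y$ lies between the two sets in (3). Hence
$$R\cup y\in D_\tau\iff\tau^{-1}(y)\in F_\tau.\tag{4}$$
By (2), $F_\tau$ omits $z_\tau$ but contains all its subsets of size at most $k$. So $F_\tau$ has a minimal non-member of size at least $k+1$.

*Step 3: making the AUBs uniform.* Order $E$ linearly. Colour each $m$-subset by $F_\tau$, where $\tau$ is its increasing enumeration. By the choice of $e$, there are a set $H\subseteq E$ of size $m'+2m(m'+1)$ and a down-set $F$ such that $F_\tau=F$ for every increasing $\tau:\Sigma\to H$. Fix a minimal non-member $Z$ of $F$ with $|Z|\ge k+1$.

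*Step 4: extracting all small nogoods.* Divide $H$, in order, into $m'+1$ blocks of $2m$ atoms, with one atom between each two consecutive blocks. Let $G$ be the set of these $m'$ separating atoms. Within each block, mark the atoms alternately *true* and *false*. Let $R'$ be $R$ together with the atoms marked true.

Let $J\subseteq G$ with $1\le|J|\le k+1$, and choose $Z_0\subseteq Z$ with $|Z_0|=|J|$. There is an increasing $\tau:\Sigma\to H$ that maps

- $Z_0$ onto $J$,
- $Z\setminus Z_0$ to atoms marked true, and
- $\Sigma\setminus Z$ to atoms marked false.

Indeed, $\Sigma\setminus Z_0$ splits into runs before, between and after the elements of $Z_0$. Each run has length at most $m$, and the corresponding gap of $J$ contains a whole block. Map the $i$-th element of the run to the suitably marked atom in the $i$-th pair of that block.

For $y\subseteq G$, (4) says that $R'\cup y\in D_\tau$ iff $(Z\setminus Z_0)\cup\tau^{-1}(y\cap J)\in F$. The latter set is a subset of $Z$, so it belongs to $F$ iff it differs from $Z$. Thus
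$$R'\cup y\in D_\tau\iff J\not\subseteq y.\tag{5}$$

*Step 5: simulating $(k+1)$-flowers.* For a $(k+1)$-flower $X\subseteq2^G$, put $X^*=\{R'\cup y\mid y\in X\}$. This is an approximant of $\mathcal U_N$. It is the intersection of ${\uparrow}(R'\cup\operatorname{glb}X)$, the AUB ${\downarrow}(R'\cup G)$, and one AUB from (5) for each nogood defining $X$.

Rename $Q$ so that its vocabulary is $G$. Over $N\setminus G$, add a fact for each atom of $R'$ and no other rules. The combined operator is $x\mapsto R'\cup T_Q(x\cap G)$. If $X_0,\dots,X_s$ is a terminal induction of $T_Q$ in $\mathcal F_{k+1}$, then $2^N,X_0^*,\dots,X_s^*$ is a well-founded induction of the combined operator in $\mathcal U_N$. By Proposition 2, its well-founded fixpoint is contained in $\mathit{WF}_{k+1}(T_Q)^*$. ∎

**Proof of Theorem 2.** By Proposition 2, statement 1 holds for $k=\infty$. Let $k$ be the least value for which it holds. We verify statement 2.

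If $k=1$, it follows from Proposition 2, since every space contains $\mathcal F_1$. If $1<k<\infty$, statement 1 fails for $k-1$, and Lemma 7 applies. If $k=\infty$, Lemma 7 applies at every finite level, and $\mathit{WF}_\infty=\mathit{WF}_j$ on vocabularies with at most $j$ atoms. ∎

**Proof of Theorem 1.** A robust scheme draws the same conclusions from a program in all contexts. By Theorem 2, they are those of some $\mathit{WF}_k$. The converse follows from Proposition 4, because robustness depends only on conclusions. Uniqueness follows from Propositions 2 and 5. ∎

**Proof of Corollary 1.** Suppose that the $k$ of Theorem 1 is at least $2$. Then the scheme concludes $\neg p$ in Example 2. Replace $b\leftarrow s$ by $b\leftarrow b'$ and $b'\leftarrow s$. The new operator maps
$$\emptyset\mapsto\{s,c\},\qquad\{s\}\mapsto\{b'\},\qquad\{b'\}\mapsto\{s,b,c\},\qquad\{b,c\}\mapsto\{s,c,p\}.$$
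An invariant flower with least element $\emptyset$ contains all these sets, and its image has greatest lower bound $\emptyset$. By Lemma 2, the well-founded fixpoint in any space contains $\{s,c,p\}$. So $\neg p$ is lost, a contradiction. ∎

**Proof of Theorem 3.** Flowers are robust by Proposition 4. Conversely, take a robust scheme. Recall that a down-set of belief states is closed under supersets.

A flower $X$ is determined by its conclusions: it has the conclusion $K\varphi$ iff $\operatorname{glb}X\subseteq\varphi$, and the conclusion $\neg K\varphi$ iff $\varphi\notin{\downarrow}X$. By isomorphy, bijections of worlds therefore carry well-founded fixpoints to well-founded fixpoints. Note also that an approximant with least element $\bot$ is an AUB.

Fix $\Sigma$, and let $N=\Sigma\cup\{p,y\}$ with $p$ and $y$ fresh. A *pair* is a set of two worlds over $N$ that differ only at $p$. Let $[p]$ be the set of worlds over $N$ in which $p$ is true.

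*Step 1: an AUB that excludes $Kp$.* Consider the theory $L=\{a\Leftrightarrow\neg Ka\mid a\in N\setminus\{p\}\}$ over $N$. For $S\subseteq N\setminus\{p\}$, let $B_S$ consist of the worlds that make all of $S$ true.

We have $B_S\le B_{N\setminus\{p\}}=O_L(\bot)$, and $O_L(B_S)$ ranges over all pairs as $S$ varies. So the image of an invariant flower with least element $\bot$ contains all pairs, and their greatest lower bound is $\bot$. By Lemma 2, the well-founded fixpoint $D$ of $L$ has least element $\bot$ and contains all pairs.

The empty theory over $\{p\}$ has the well-founded fixpoint $\{\bot\}$, with the conclusion $\neg Kp$. By non-interference, $[p]\notin D$. For every permutation $\beta$ of $I_N$, the set $\beta D$ is the well-founded fixpoint of a theory with operator $\beta O_L\beta^{-1}$. Hence $\beta D\in\mathcal U_N$.

*Step 2: a test theory for $\varphi$.* Let $\varphi\subsetneq I_\Sigma$ and $E_\varphi=\{B\subseteq I_\Sigma\mid B\not\subseteq\varphi\}$. List the worlds outside $\varphi$ as $w_1,\dots,w_j$. Choose a theory $T$ over $\Sigma$ whose operator maps
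$$I_\Sigma\mapsto\{w_1\}\mapsto\dots\mapsto\{w_j\}\mapsto I_\Sigma$$
and maps all other states to $I_\Sigma$. All values of $O_T$ lie in $E_\varphi$.

An invariant flower with least element $\bot=I_\Sigma$ contains every $\{w_i\}$, and hence includes $E_\varphi$. Its image contains $\bot$. By Lemma 2, the well-founded fixpoint of $T$ includes $E_\varphi$.

*Step 3: the scheme concludes $\neg K\varphi$ from $T$.* For $B\subseteq I_\Sigma$, let $B^+$ consist of the worlds over $N$ that make $y$ true and restrict to a world of $B$. Every value of the operator of $T\cup\{y\}$ over $N$ has the form $B^+$ with $B\in E_\varphi$.

Put $M=|I_\Sigma|$. There are $2M$ pairs, and $(M-|\varphi|)+2|\varphi|\le2M$. We can therefore choose a permutation $\beta$ of $I_N$ that maps

- $M-|\varphi|$ of the pairs onto the sets $\{w_i\}^+$, and
- the $p$-worlds of $2|\varphi|$ other pairs onto $\varphi^+$.

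The down-set $\beta D$ contains each $\{w_i\}^+$, and so contains $B^+$ for all $B\in E_\varphi$. It omits $\beta[p]\supseteq\varphi^+$, and so omits every subset of $\varphi^+$.

The approximant ${\uparrow}(I_\Sigma^+)\cap\beta D$ thus contains all values of the operator of $T\cup\{y\}$. It is an application refinement of the whole exact space. Each of its states is a subset of $I_\Sigma^+$ but not of $\varphi^+$, so none knows $\varphi$. Hence the scheme concludes $\neg K\varphi$ from $T\cup\{y\}$. By non-interference, it does so from $T$.

By Steps 2 and 3, the well-founded fixpoint of $T$ is $E_\varphi$, so $E_\varphi\in\mathcal U_\Sigma$. Every non-empty down-set $U$ equals $\bigcap_{\varphi\notin U}E_\varphi$. Thus $\mathcal U_\Sigma$ contains all non-empty down-sets, and its height is one less than the number of belief states. ∎

### D Proofs for Section 5

**Proof of Theorem 4.** Fix two atoms $p,g$ of the vocabulary $N$, and put $N'=N\setminus\{p,g\}$. For each $A\subseteq N'$ with $1\le|A|\le k$, we find an AUB $D_A$ that omits $A$ and contains every subset of $N'$ not including $A$.

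For $|A|=1$, take ${\downarrow}(N\setminus A)$. Otherwise put $\Gamma=N'\setminus A$ and $D_A=\mathrm{cl}\{(A\setminus\{a\})\cup\Gamma\mid a\in A\}$. The scheme concludes $\neg p$ from $P_{A,\Gamma}$, by Lemma 4(1) and Proposition 2. So $A\notin D_A$ by Lemma 4(2).

Starting from $2^N$, intersect with the sets $D_A$ one at a time, in order of non-increasing $|A|$. Each set $A$ survives until its own step and is removed there. All inclusions in the resulting chain are therefore strict. ∎

**Proof of Theorem 5.** Take $z_0,\dots,z_r=z$ from Lemma 5, and fix $t\ge1$. For a bijection $\pi$, put
$$w_\pi=\pi(z_t,\bot),\qquad D_\pi=\mathrm{cl}\{\pi(O(z_i),\mathbf 1)\mid i<t\}\in\mathcal U,$$
and let $S_\pi$ be the support of $w_\pi$. Say that $\pi$ *fails at $t$* if $w_\pi\notin D_\pi$. By Lemma 6, the event in the theorem requires failure at some $t$.

Partition the bijections into classes according to the element $c=\pi(z_t,\mathbf 1)\in V^N$, and fix one class. Within it, $w_\pi=c|_{S_\pi}$. For $\pi$ and $\rho$ in the class,
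$$|S_\pi\cap S_\rho|\le k\quad\Longrightarrow\quad w_\rho\in D_\pi.\tag{6}$$
To see this, put $J=\pi^{-1}(S_\pi\cap S_\rho)$. Then $w_\rho=c|_{S_\rho}\le\pi(z_t|_J,\mathbf 1)$, and $z_t|_J\le O(z_i)$ for some $i<t$.

Choose a maximal family $\pi_1,\dots,\pi_s$ of failing bijections in the class whose sets $S_{\pi_i}$ pairwise share at most $k$ atoms. By (6), $w_{\pi_i}\in D_{\pi_j}$ iff $i\ne j$. The $2^s$ intersections of subfamilies of $D_{\pi_1},\dots,D_{\pi_s}$ are therefore distinct AUBs, and they include a chain with $s$ strict inclusions. Hence $s\le d$.

Every failing $\pi$ in the class has $|S_\pi\cap S_{\pi_i}|\ge k+1$ for some $i$. For $\pi$ outside the family this is maximality. For $\pi=\pi_i$ it follows from (6) with $\rho=\pi$.

Now let $\pi$ be uniform in the class. For $v\ne\bot$, let $m_v$ be the number of atoms at which $z_t$ has value $v$. The set $c^{-1}(v)$ has $m_v+q$ elements, and $S_\pi\cap c^{-1}(v)$ is a uniformly random $m_v$-subset of it. These subsets are independent for different $v$. So $S_\pi$ contains any given $k+1$ atoms with probability at most $(m/q)^{k+1}$.

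In every class, the probability of failure at $t$ is thus at most $d\binom m{k+1}(m/q)^{k+1}$. Summing over $t$, the probability in the theorem is at most
$$2(m|V|)^k\cdot d\cdot\frac{m^{k+1}}{2}\cdot\left(\frac mq\right)^{k+1}\le d\left(\frac{|V|\,m^3}{q}\right)^{k+1}.\qquad∎$$
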